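# The Horizon of Trajectory Equivalence in Belief MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Castro, Panangaden and Precup obtain bisimulation by repeatedly splitting states that generate different distributions over trajectories. We ask how long these trajectories must be when the procedure is applied to the belief states of a partially observable Markov decision process (POMDP). For any fixed number of rounds, a single finite length suffices for all POMDPs with $n$ states, whatever their real parameters. This length is the busy beaver function iterated $(1+o(1))|A|n^2$ times, where $A$ is the action set: asymptotically, once per transition probability. We also show that the equivalence produced by each round is undecidable, although it is decidable in polynomial time for each fixed $n$.

## 1 Introduction

Equivalences defined by trajectories quantify over arbitrarily long behavior, so any use of them depends on knowing when to stop. For finite probabilistic systems the usual answer is reassuring. If two distributions over $n$ states can be distinguished by observation sequences, then sequences shorter than $n$ distinguish them, and this can be checked in polynomial time [Paz, 1971; Tzeng, 1992].

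Castro *et al.* [2009] introduced an operator $\Gamma$ that refines a partition of a Markov decision process (MDP) by comparing distributions over sequences of blocks. Its iterates, started from the partition by rewards, converge to bisimulation, and they proposed approximating these iterates from trajectories. Separately, they studied bisimulation over the belief states of a POMDP. Their trajectory equivalence for beliefs records the observations, so it obeys the linear bound above.

In this paper we combine the two parts and apply $\Gamma$ to the belief MDP. The first round then asks whether two agents' successive *reward predictions* have the same joint distribution, regardless of which observations prompted them. Let $H_k(n)$ be the trajectory length needed for $k$ rounds to give the right result on every $n$-state POMDP. Let $\beta$ be the busy beaver function and $\beta^{(j)}$ its $j$-th iterate. For every fixed $k\ge1$, given at least two observations and two rewards, we prove

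$$\beta^{(|A|n^2-o(n^2))}(n)\;\le\;H_k(n)\;\le\;\beta^{(|A|n^2+O(n))}(n).$$

Even finiteness needs an argument, because both the beliefs and the models form a continuum.

To our knowledge, this horizon has not been studied. Algorithms for bisimulation over beliefs rely on linear equations [Jansen *et al.*, 2012; Hermanns *et al.*, 2014]. Known undecidability results for these models, such as those of Paz [1971] and Kiefer [2018], concern numerical thresholds. The iterates of $\Gamma$ resemble the hierarchy of Hoover and Keisler [1984] for stochastic processes, and the approximants of observational equivalence, which are PSPACE-complete for finite nondeterministic systems [Kanellakis and Smolka, 1990].

The closest work in method uses Hilbert's basis theorem to obtain finite test sets [Albert and Lawrence, 1985]. For polynomial automata this gives decidability, with Ackermannian complexity [Benedikt *et al.*, 2017], while adding substitution gives undecidability [Boiret *et al.*, 2018]. Here the basis theorem applies, but the relevant chain of algebraic sets can pause for an uncomputably long time before it shrinks again.

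Sec. 2 defines the horizon and reduces lower bounds to the first round. Sec. 3 proves the upper bound. Sec. 4 encodes computations in belief trajectories, and Sec. 5 derives the matching lower bound. Sec. 6 discusses the scope of the results.

## 2 Trajectory Equivalence over Belief States

Fix finite sets $A$ of actions, $\Omega\supseteq\{0,1\}$ of observations and $\mathfrak R\supseteq\{0,1\}$ of rewards. Implicit constants may depend on these sets and on $k$.

**Definition 2.1.** A **POMDP** consists of a finite state set $S$, stochastic matrices $P_a$, reward distributions $R(s,a)$, and observation distributions $O(s,a)$ used upon entering $s$ by action $a$. We write $O_{a,\omega}$ for the diagonal matrix with entries $O(s,a)(\omega)$.

A **belief** $b$ is a probability row vector on $S$. In the **belief MDP**, action $a$ gives the reward distribution $\rho(b,a)=\sum_s b(s)R(s,a)$. With probability $bP_aO_{a,\omega}\mathbf 1$, the next belief is the normalization $\tau(b,a,\omega)$ of $bP_aO_{a,\omega}$. An action sequence $\theta$ thus produces a random sequence of beliefs $b_0=b,b_1,b_2,\dots$

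**Definition 2.2.** Let $T\in\mathbb N\cup\{\infty\}$. Put $b\equiv_{0,T}c$ if $\rho(b,a)=\rho(c,a)$ for all $a$. Put $b\equiv_{k+1,T}c$ if, for every $\theta$ and every finite $t\le T$, the sequences of $\equiv_{k,T}$-classes of $(b_0,\dots,b_t)$ and $(c_0,\dots,c_t)$ have the same distribution. We abbreviate $\equiv_{k,\infty}$ to $\equiv_k$.

Taking $t=0$ shows that each round refines the previous one. The relation $\equiv_k$ is the $\Gamma^{(k)}(\Psi_R)$-equivalence of Castro *et al.* on the belief MDP. Their trajectories also list the rewards received. This changes nothing, since the classes determine the conditional distribution of those rewards.

**Lemma 2.3.** *The relations $\equiv_{k,T}$ become finer as $T$ grows, and their intersection over finite $T$ is $\equiv_k$.*

*Proof.* We use induction on $k$. Longer trajectories and finer classes can only make more distinctions, which gives monotonicity, including at $T=\infty$. Now suppose $b\equiv_{k+1,T}c$ for all finite $T$, and fix $t$. Only finitely many beliefs are reachable from $b$ and $c$ within $t$ steps. On these, $\equiv_{k,T}$ coincides with $\equiv_k$ for large $T$. So the sequences of $\equiv_k$-classes have the same distribution up to time $t$. $\square$

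**Definition 2.4.** The **horizon** $H_k(n)$ is the least $T$ such that $\equiv_{k,T}$ equals $\equiv_k$ in every POMDP with $n$ states.

Adding unreachable states shows that $H_k$ is nondecreasing. The next lemma adapts Figure 2 of Castro *et al.* [2009], in the way Kanellakis and Smolka [1990] pass from one level to the next.

**Lemma 2.5.** *Let $k\geq1$ and let $b,c$ be beliefs. By adding 15 states one can construct beliefs $b',c'$ such that*

1. *for every $T\le\infty$, if $b\equiv_{k,T}c$ then $b'\equiv_{k+1,T}c'$;*
2. *if $b'\equiv_{k+1}c'$ then $b\equiv_kc$.*

*Proof.* A *copy* of a belief $x$ is a new state with transition rows $xP_a$ and rewards $\rho(x,a)$. The belief concentrated there has the same rewards and successors as $x$. By induction on $j$, it is $\equiv_{j,T}$-equivalent to $x$ for every $j$.

Let $\langle x,y\rangle$ be the belief concentrated at a new state that pays 0 and, under every action, moves with equal probabilities to a copy of $x$ emitting 0 or a copy of $y$ emitting 1. This costs three states. Put

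$$b'=\langle\langle b,c\rangle,\langle b,c\rangle\rangle,\qquad c'=\langle\langle b,b\rangle,\langle c,c\rangle\rangle .$$

Suppose $b\equiv_{k,T}c$. Then $\langle b,c\rangle$, $\langle b,b\rangle$ and $\langle c,c\rangle$ are $\equiv_{j,T}$-equivalent for all $j\le k$, by induction on $j$. Indeed, their $\equiv_{j-1,T}$-classes agree at time 0, and the later classes follow mixtures of two equal distributions.

Now consider the $\equiv_{j,T}$-classes visited from $b'$ and $c'$, for $j\le k$. At time 1 both visit the same class. From time 2 both follow the equal mixture of the distributions from $b$ and $c$. Induction on $j$ handles time 0 and proves (1).

If $b'\equiv_{k+1}c'$, comparing time 1 gives $\langle b,b\rangle\equiv_k\langle c,c\rangle$. Discarding the first entry of their trajectories gives $b\equiv_kc$. $\square$

## 3 A Finite Horizon

List the entries of $P$, $R$ and $O$ in a vector $\eta$. The triple $(\eta,b,c)$ then has $N=|A|n^2+O(n)$ coordinates.

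**Lemma 3.1.** *From $n$, $k$ and a finite $T$ one can compute a finite set of rational polynomials in $(\eta,b,c)$ that vanish at a POMDP and two of its beliefs exactly when $b\equiv_{k,T}c$.*

*Proof.* For $k=0$, take the entries of $\rho(b,a)-\rho(c,a)$. Suppose $Q$ is a suitable set for $k$. Multiplying monomials by powers of $b\mathbf 1$ and $c\mathbf 1$, we make each member homogeneous in $b$ and in $c$. Then $Q$ can be applied to nonzero unnormalized beliefs.

Fix $\theta\in A^T$. A history $\iota\in\{b,c\}\times\Omega^T$ specifies one of the two starting beliefs and $T$ observations. Its unnormalized beliefs $v_{\iota,t}$ are obtained by multiplying the starting belief by matrices $P_aO_{a,\omega}$. Its probability is $p_\iota=v_{\iota,T}\mathbf 1$. These are all polynomials in $(\eta,b,c)$.

The two distributions of class sequences agree if and only if the histories can be partitioned so that:

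- in each part, the histories from $b$ and those from $c$ have equal total probability;
- $p_\iota p_{\iota'}\,q(\eta,v_{\iota,t},v_{\iota',t})=0$ whenever $\iota,\iota'$ share a part, $t\le T$ and $q\in Q$.

Indeed, the second condition says that all histories of positive probability in a part have the same class sequence. Each partition gives a system of polynomial equations. We take the union of the solution sets over partitions, by multiplying equations, and then intersect over $\theta$. $\square$

We use the program-size version of the busy beaver function of Radó [1962]. Fix a universal machine that simulates each partial computable map from binary strings to $\mathbb N$ by adding a fixed prefix to its input. Let $\beta(x)$ be the largest output of a halting program with at most $x$ bits, or 0 if there is none. This function is nondecreasing, and $\beta(x)\ge2^{x-O(1)}$ for large $x$.

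**Theorem 3.2.** *The horizon $H_k(n)$ is always finite. For fixed $k$ and large $n$, it is at most $\beta^{(N+2)}(n)$.*

*Proof.* Let $V_T\subseteq\mathbb C^N$ be the common zero set of the polynomials of Lemma 3.1 for all lengths up to $T$. Let $\mu(T)=(\mu_0(T),\dots,\mu_N(T))$, where $\mu_j(T)$ counts the $\mathbb Q$-irreducible components of $V_T$ of dimension $N-j$. The minimal primes of a rational polynomial ideal, and their dimensions, are computable [Gianni *et al.*, 1988]. Hence $\mu(T)$ is computable from $n$ and $T$.

If $V_{T+1}\ne V_T$, then $\mu(T+1)$ is lexicographically smaller than $\mu(T)$. To see this, take the largest dimension $d$ in which the two sets of components differ. A $d$-dimensional component $Y$ of $V_{T+1}$ lies in a component $X$ of $V_T$. If $X$ had larger dimension, it would also be a component of $V_{T+1}$, contradicting the maximality of $Y$. So $Y=X$, and $V_{T+1}$ has fewer components of dimension $d$.

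Consequently $\mu(T)$ reaches a final value $(e_0,\dots,e_N)$. Let $T_j$ be the first time at which its first $j$ entries are $e_0,\dots,e_{j-1}$. Lexicographic monotonicity gives $e_j\le\mu_j(T_j)$. The sets $V_T$ are constant from $T_{N+1}$ on, so $H_k(n)\le T_{N+1}$ by Lemma 2.3.

A program given $n,e_0,\dots,e_{j-1}$ can search for $T_j$ and output the maximum of $T_j$ and the entries of $\mu(T_j)$. Let $u_j$ be its length, where each supplied integer $e$ is encoded in at most $2\log_2(e+1)+4$ bits. Then $T_j\le\beta(u_j)$, and for $j\le N$ we have $e_j\le\beta(u_j)$. Hence

$$u_{j+1}\le u_j+2\log_2(\beta(u_j)+1)+4 .$$

For large $x$ we have $x+2\log_2(\beta(x)+1)+4\le\beta(x)$, and for large $n$ we have $u_0\le n$. Induction gives $u_j\le\beta^{(j)}(n)$, so $T_{N+1}\le\beta^{(N+2)}(n)$. $\square$

Ordinal rankings of this kind are familiar for polynomial ideals, where they bound the number of mind changes of a learner [Stephan and Ventsov, 2001].

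**Corollary 3.3.** *For fixed $n$ and $k$, the relation $\equiv_k$ is decidable in polynomial time on rational inputs with $n$ states.*

*Proof.* Evaluate the fixed set of polynomials given by Lemma 3.1 for $T=H_k(n)$. $\square$

## 4 Computation in Belief Trajectories

We first show how to prescribe an agent's reward predictions. We then choose predictions whose distribution is symmetric unless a given machine accepts.

Fix an action $a_0$. In our examples every other action produces observation 0. A history is therefore a word over $\Lambda=\{1\}\cup\{0_a:a\in A\}$, where $1$ stands for $(a_0,1)$ and $0_a$ for $(a,0)$. We write $0$ for $0_{a_0}$.

**Definition 4.1.** A **weighted automaton** with $d$ states has a rational row vector $v$, rational $d\times d$ matrices $M_\lambda$ and a rational column vector $f$. It computes $h(\lambda_1\cdots\lambda_t)=vM_{\lambda_1}\cdots M_{\lambda_t}f$. It is in **observation form** if $M_0=WD_0$ and $M_1=WD_1$ for a matrix $W$ and nonnegative rational diagonal matrices with $D_0+D_1=I$.

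We use three standard closure properties [Berstel and Reutenauer, 2011]. For sums, the numbers of states add. For pointwise products, they multiply. For the concatenation $(h*h')(w)=\sum_{w=uu'}h(u)h'(u')$, they add, and the new transitions enter only states of the second automaton that have nonzero initial weight.

The following is a version of the embedding of Turakainen [1969], arranged so that observations depend only on the action and the state entered.

**Lemma 4.2.** *Given a $d$-state automaton in observation form computing $h$, one can construct a rational POMDP with $d+4$ states, beliefs $b,c$ and a number $\epsilon>0$ with the following properties. Action $a_0$ produces a fair bit from every belief. After history $w$, the probability of reward 1 is $\frac12+\epsilon^2(2\epsilon)^{|w|}h(w)$ from $b$, and $\frac12-\epsilon^2(2\epsilon)^{|w|}h(w)$ from $c$. The only other reward is 0.*

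*Proof.* Take states $1,\dots,d,s_0,s_1,t_0,t_1$. Under $a_0$, state $j$ emits $\omega$ with probability $o_j(\omega)=(D_\omega)_{jj}$, while $s_\omega$ and $t_\omega$ emit $\omega$. Write $O_\omega=O_{a_0,\omega}$. Define a positive distribution $\pi$ by

$$\pi(j)=\frac1{4d},\qquad \pi(s_\omega)=\pi(t_\omega)=\frac12\Big(\frac12-\sum_j\pi(j)o_j(\omega)\Big).$$

Write $\mathbf e$ for unit row vectors. Let $J$ be the $d\times(d+4)$ matrix whose row $j$ is $\mathbf e_j-\sum_\omega o_j(\omega)\mathbf e_{t_\omega}$. Let $\Pi$ be the $(d+4)\times d$ matrix whose rows $j$, $t_\omega$ and $s_\omega$ are, respectively,

$$\mathbf e_j,\qquad 0,\qquad -\pi(s_\omega)^{-1}\sum_j\pi(j)o_j(\omega)\mathbf e_j .$$

For $\omega\in\{0,1\}$ these definitions give

$$\pi O_\omega\mathbf 1=\tfrac12,\qquad JO_\omega\mathbf 1=0,\qquad \pi O_\omega\Pi=0,\qquad JO_\omega\Pi=D_\omega .$$

Summing over $\omega$ gives $J\mathbf 1=0$, $\pi\Pi=0$ and $J\Pi=I$.

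Put $W_{a_0}=W$, and $W_a=2M_{0_a}$ for the other actions. Define

$$P_a=\mathbf 1\pi+\epsilon\,\Pi W_aJ,\qquad R(s,a)(1)=\tfrac12+\epsilon(\Pi f)_s,\qquad b,c=\pi\pm\epsilon vJ .$$

For small rational $\epsilon$ these are valid probabilities. The identities show that, from any belief $x$, action $a_0$ produces a fair bit, and the successor $x'$ under letter $\lambda$ satisfies $x'\Pi=2\epsilon\,x\Pi M_\lambda$. Since $b\Pi=\epsilon v$ and $c\Pi=-\epsilon v$, the claim follows. $\square$

Any automaton can be put in observation form by doubling its states. To get the right constant in Sec. 5, we must avoid doubling most of them. Call a set of $r$ states a **table** if the corresponding columns of $M_0$ and $M_1$ form matrices $B_0$ and $B_1$ with $B_0=B_1E$, where $E$ is a rational $r\times r$ matrix with $r$ distinct positive rational eigenvalues. The empty set is a table.

**Lemma 4.3.** *An automaton with a table of $r$ states and $d'$ other states can be put in observation form with $r+2d'$ states.*

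*Proof.* Split each state outside the table into one copy entered by the letter 1 and one entered by the other letters. Both inherit the outgoing and final weights, and one inherits the initial weight. The column of each copy now vanishes in $M_0$ or in $M_1$, and $B_0=B_1E$ still holds.

Choose a rational $Z$ such that $Z^{-1}EZ$ is diagonal, and change basis by $Z$ on the table and by the identity elsewhere. The vanishing columns still vanish. Each table column of $M_0$ is now a positive multiple of the same column of $M_1$. So we can take $W=M_0+M_1$. $\square$

Our machines are counter machines with limited access to two functions. Fix $L\ge2$. A **segment** is a word over $\Lambda$ in which $1^L$ occurs as a suffix and nowhere else. No segment is a proper prefix of another. Let $K_1,K_2:\Lambda^*\to\mathbb Q$ vanish outside the segments.

**Definition 4.4.** A **machine** is a nondeterministic finite automaton over the instructions $\mathsf{inc}_j,\mathsf{dec}_j,\mathsf{zero}_j$, for finitely many counters $j$, together with $\mathsf{load},\mathsf{test}_1,\mathsf{test}_2$. A **script** is a sequence of instructions with a segment attached to each $\mathsf{load}$. It is an **accepting run** if the automaton accepts its instructions and:

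- the counters start and end at zero, and are never negative;
- counter $j$ is zero at each $\mathsf{zero}_j$;
- at each $\mathsf{test}_j$, counter 1 differs from $K_j(z)$, where $z$ is the last segment loaded. If there is none, $K_j(z)$ is read as 0.

We express acceptance by saying that certain numbers are all nonzero. Benedikt *et al.* [2017] use such conditions to keep counters from becoming negative. Imposing them in both directions of time also enforces zero tests.

Let $\varphi_j(u)$ be the number of increments minus decrements of counter $j$ after the last $\mathsf{zero}_j$ in $u$. Let $\gamma_j(u)$ be the number of decrements minus increments before the first $\mathsf{zero}_j$. If there is no $\mathsf{zero}_j$, both count over all of $u$. Put

$$F=\prod_j(1+\varphi_j),\qquad G=\prod_j(1+\gamma_j).$$

For a script $\sigma$, let $\chi(\sigma)$ count the accepting paths of the finite automaton. Define $x_0=\chi(\sigma)G(\sigma)^2\ge0$, and for $1\le i\le|\sigma|$,

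$$x_i=\begin{cases}K_j(z)-\varphi_1(\sigma_{\le i})&\text{if }\sigma_i=\mathsf{test}_j\text{ and }z\text{ was loaded last before it},\\ F(\sigma_{\le i})\,G(\sigma_{>i})&\text{if }\sigma_i\notin\{\mathsf{test}_1,\mathsf{test}_2\}.\end{cases}$$

**Lemma 4.5.** *A script is an accepting run if and only if all its numbers $x_i$ are nonzero.*

*Proof.* In an accepting run, $\varphi_j(\sigma_{\le i})$ and $\gamma_j(\sigma_{>i})$ both equal the current value of counter $j$. Hence every $x_i$ is nonzero.

Conversely, suppose no $x_i$ vanishes. Then $\chi(\sigma)>0$. Since $\mathsf{test}$ instructions do not affect $\varphi_j$ or $\gamma_j$, we have $F(\sigma_{\le i})G(\sigma_{>i})\neq0$ for every $i\ge0$. Along the prefixes, $\varphi_j$ starts at zero, changes by at most one or resets to zero, and avoids $-1$. It is therefore nonnegative. The same argument applies to $\gamma_j$ along the suffixes.

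Consider a maximal factor without $\mathsf{zero}_j$. Its net effect on counter $j$ equals $\varphi_j$ at its right end and $-\gamma_j$ at its left end, so it is zero. Thus $\varphi_j$ is the true counter value, and it vanishes at each $\mathsf{zero}_j$ and at the end. The remaining conditions are exactly $x_i\ne0$ at the $\mathsf{test}$ instructions. $\square$

Give the instructions and a symbol $\mathsf{end}$ distinct binary codes of equal length, and follow the code of each $\mathsf{load}$ by its segment. An **encoding** of $\sigma=\sigma_1\cdots\sigma_t$ is a word

$$w=\xi_0\ \mathrm{code}(\sigma_1)\,\xi_1\xi_1'\ \cdots\ \mathrm{code}(\sigma_t)\,\xi_t\xi_t'\ \mathrm{code}(\mathsf{end}),$$

where the **coins** $\xi_i,\xi_i'\in\{0,1\}$ are arbitrary. A deterministic finite automaton parses encodings from left to right, and no encoding is a proper prefix of another. Writing $|\xi|$ for the sum of all the coins, put

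$$h(w)=(-1)^{|\xi|}\Big(\xi_0x_0+\sum_{i\ge1}(\xi_i+\xi_i')x_i\Big).\tag{1}$$

Put $h(w)=0$ when $w$ is not an encoding.

**Lemma 4.6.** *Suppose $K_1,K_2$ have automata with $d_1,d_2$ states, and the machine has $q$ control states. Then $h$ has an automaton with $d_1+d_2+O(q)$ states, where the constant depends only on $L$, $A$ and the number of counters. A table with zero initial weights in the automaton for $K_2$ remains a table.*

*Proof.* Write $h=h_0+h_1+h_2$, where $h_1$ and $h_2$ collect the terms containing $K_1$ and $K_2$.

For $h_0$, first regard $\xi_0$, and each instruction with its two coins, as single letters, ignoring segments. The function $\varphi_j$ has an affine update for each letter, so it has a two-state automaton. By transposition, so does $\gamma_j$. Thus $F$ and $G$ need $O(1)$ states and $\xi_0x_0$ needs $O(q)$. The sum of the terms $(\xi_i+\xi_i')F(\sigma_{\le i})G(\sigma_{>i})$ is a concatenation of two functions with $O(1)$ states. So is the sum of the terms $-(\xi_i+\xi_i')\varphi_1(\sigma_{\le i})$. The sign is a one-state factor. Taking the product with the parser gives an automaton over $\Lambda$ with $O(q)$ states.

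For $j=1,2$ we have $h_j=U*K_j*U_j$, with $U$ and $U_j$ defined as follows.

- $U$ is supported on the beginnings of encodings that stop just before a segment. Its value is the sign contributed by their coins.
- $U_j$ is supported on the possible remainders after a segment. Its value is their sign times the sum of the coins of the $\mathsf{test}_j$ instructions that precede any further $\mathsf{load}$.

Because $K_j$ is supported on segments and parsing is unique, every nonzero term of this concatenation comes from a $\mathsf{load}$ in an encoding. That term accounts for exactly the tests that use this $\mathsf{load}$. Both $U$ and $U_j$ need $O(1)$ states, and no new transition enters the table. $\square$

**Lemma 4.7.** *Let $b,c$ be the beliefs obtained from (1) by Lemmas 4.6, 4.3 and 4.2. If there is no accepting run with at most $T$ instructions, then $b\equiv_{1,T}c$. If there is an accepting run, then $b\not\equiv_1c$.*

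*Proof.* Fix $\theta$. Along any history, at most one prefix has $h\neq0$, so the probability of reward 1 differs from $\frac12$ at most once. By Lemma 4.2, the class sequences from $b$ and $c$ agree in distribution up to time $T$ exactly when, for each $t\le T$, the value of $h$ on a random history of length $t$ is symmetrically distributed about zero.

All histories of length $t$ compatible with $\theta$ are equally likely. All encodings of one script have the same length and the same actions. If the script is not an accepting run, some $x_i$ is zero by Lemma 4.5. Flipping $\xi_i$ then permutes its encodings and negates $h$. An encoding is longer than its script, so the first claim follows.

For an accepting run, summing over its encodings gives

$$2\sum_w\sinh h(w)=(1-e^{x_0})\prod_{i\ge1}(1-e^{x_i})^2-(1-e^{-x_0})\prod_{i\ge1}(1-e^{-x_i})^2 .$$

This is negative, since $x_0>0$ and no $x_i$ vanishes. Every other script contributes zero. Take $t$ and $\theta$ from an encoding of an accepting run. The expectation of $\sinh h$ is then negative, so $h$ is not symmetrically distributed. $\square$

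**Theorem 4.8.** *For each $k\ge1$, deciding whether two rational beliefs of a rational POMDP are $\equiv_k$-equivalent is $\Pi^0_1$-complete. This holds even with one action, two observations and two rewards.*

*Proof.* Lemmas 2.3 and 3.1 show that inequivalence is recursively enumerable. Counter machines compute all partial computable functions, so their halting problem is $\Sigma^0_1$-complete [Minsky, 1967]. Given such a machine, make it clear its counters before accepting, and take $K_1=K_2=0$ and an empty table. By Lemmas 4.7 and 2.3, $b\equiv_1c$ exactly when it does not halt. Now apply Lemma 2.5 $k-1$ times. $\square$

The polynomial-time algorithms of Corollary 3.3 therefore cannot be found effectively from $n$.

## 5 A Matching Lower Bound

A machine on its own gives one application of $\beta$. To get more, we store integers in the transition probabilities and let the machine consult them. Each stored integer will yield another application, so we want to use almost every entry.

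**Lemma 5.1.** *Let $r\ge2$. Prescribe rational values for the $(r-1)^2$ entries of an $r\times r$ matrix outside its last row and superdiagonal. The matrix has a rational completion with $r$ distinct positive rational eigenvalues.*

*Proof.* This is a pole placement argument from control theory. Let $X$ hold the prescribed entries and be zero elsewhere. Let $Y$ have ones on the superdiagonal and be zero elsewhere. Let $E_\delta$ be $Y+\delta X$ with its last row replaced by $(y_1,\dots,y_r)$.

The cofactors $C_1(z),\dots,C_r(z)$ along the last row of $zI-E_\delta$ have degree less than $r$ and do not depend on $y$. At $\delta=0$ they are $1,z,\dots,z^{r-1}$, so they remain independent for small rational $\delta>0$. We have

$$\det(zI-E_\delta)=zC_r(z)-\sum_jy_jC_j(z),$$

and $zC_r$ is monic of degree $r$. Hence some rational $y$ makes this polynomial equal to $\prod_{j=1}^r(z-j)$. Take $E_\delta/\delta$. $\square$

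**Lemma 5.2.** *Let $s,\ell\ge2$, $L=\ell+1$, $r=s\ell$ and $m=|A|(r-1)^2$. One can compute segments $z_1,\dots,z_m$ and a finitely supported function $K_1:\Lambda^*\to\mathbb N$ such that:*

1. *$K_1$ has an automaton with $O(s+\ell)$ states, and takes the value $K_1(z_i)$ only at $z_i$;*
2. *for all $p_1,\dots,p_m\in\mathbb N$ there is a function $K_2$ with $K_2(z_i)=p_i$, whose automaton consists of a table of $r$ states with zero initial weights and $O(s+\ell)$ other states.*

*Both functions vanish outside the segments, and the implicit constants are absolute.*

*Proof.* Index the rows and columns of $r\times r$ matrices by pairs $(g,i)$ with $1\le g\le s$ and $1\le i\le\ell$, in a fixed order. We use one matrix $E_a$ for each action. Give its entry $((g,i),(g',j))$ the **address**

$$0^g\,10\ \ 1^{i-1}\,0_a\,1^{\ell-j}\ \ 01\,0^{g'}\,1^L .$$

Addresses are distinct segments. A deterministic automaton recognizes them with $O(s+\ell)$ states, by checking the fields one after another. On addresses, let $K_1(z)$ be the value of $z$ as a numeral in base $|\Lambda|+1$ with nonzero digits. Elsewhere let it be zero. Evaluating a numeral takes two states, which gives (1).

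Let $z_1,\dots,z_m$ be the addresses of the entries outside the last rows and superdiagonals. Place $p_1,\dots,p_m$ in these entries and complete each $E_a$ by Lemma 5.1. The automaton for $K_2$ has states $(g,i)$ for $1\le g\le s$ and $0\le i\le\ell$. For $i<\ell$, the transitions from $(g,i)$ are:

- on letter 1, to $(g,i+1)$ with weight 1;
- on letter $0_a$, to each $(g',j)$ with $j\ge1$, with weight $E_a((g,i+1),(g',j))$.

Add an entry part that reads $0^g10$ from the initial state to $(g,0)$. Add an exit part that reads $010^{g'}1^L$ from $(g',\ell)$ to the final state. Their weights are 1. By sharing the initial chain of zeros, and the final chain of zeros and ones, they use $O(s+\ell)$ states. The $r$ states $(g,i)$ with $i\ge1$ form a table, since $B_0=B_1E_{a_0}$.

A successful path reads $0^g10\,y\,010^{g'}1^L$, where $y$ leads from $(g,0)$ to $(g',\ell)$. The word determines $g$, $g'$ and $y$. Each 1 in $y$ raises the second coordinate, so $y$ does not contain $1^L$, and the whole word is a segment. For $y=1^{i-1}0_a1^{\ell-j}$, the only possible path has weight $E_a((g,i),(g',j))$. This proves (2). $\square$

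It remains to choose the stored integers. We use a classical observation from algorithmic information theory: knowing how many programs in a finite list halt lets one find all that do [Li and Vitányi, 2008]. Our tests cannot confirm that a stored integer equals a guess, but they can confirm that it is at least the guess. We therefore store the number of programs that do *not* halt.

**Theorem 5.3.** *For every $k\ge1$, every $\delta\in(0,1)$ and all large $n$,*

$$H_k(n)>\beta^{(\lfloor(1-\delta)|A|n^2\rfloor)}(n).$$

*The bound is witnessed by rational POMDPs that use two observations and two rewards.*

*Proof.* We fix a constant $\ell$ and choose $s\le n$ at the end. Take $r$, $m$, $z_i$ and $K_1$ from Lemma 5.2. Put $y_i=\beta^{(i)}(n)$. Let $p_i$ be the number of nonhalting programs with at most $y_{i-1}$ bits, and take the corresponding $K_2$.

The machine sets $y:=n$ and does the following for $i=1,\dots,m$.

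1. Load a segment, and perform $\mathsf{test}_1$ against every value of $K_1$ except $K_1(z_i)$.
2. Guess $e\in\mathbb N$, and perform $\mathsf{test}_2$ against $0,\dots,e-1$.
3. Run all programs with at most $y$ bits in parallel, until at most $e$ are still running. Replace $y$ by the largest output obtained, or by 0 if there is none.

Finally it counts $y$ down to zero, clears the other counters and accepts. This is a fixed counter program once $n$ and $s$ are supplied, and supplying them takes $O(\log n)$ control states.

We claim that every accepting run has $y=y_i$ after stage $i$. Suppose $y=y_{i-1}$ before that stage. Step 1 forces the loaded segment to be $z_i$, so step 2 forces $e\le p_i$. Step 3 terminates only if $e\ge p_i$. Hence $e=p_i$, and step 3 ends only when every halting program has halted. It therefore sets $y=\beta(y_{i-1})=y_i$.

Conversely, loading $z_i$ and guessing $p_i$ at each stage gives an accepting run. So accepting runs exist, and each has more than $y_m$ instructions. Lemma 4.7 gives beliefs that are related by $\equiv_{1,y_m}$ but not by $\equiv_1$. Repeated use of Lemma 2.5 gives beliefs related by $\equiv_{k,y_m}$ but not by $\equiv_k$.

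By Lemmas 5.2, 4.6, 4.3, 4.2 and 2.5, the number of states is at most

$$s\ell+Cs+C'\log n,$$

where $C$ is absolute and $C'$ depends only on $\ell$, $A$ and $k$. Take $s=\lfloor n/(\ell+C+1)\rfloor$. For large $n$ the total is at most $n$, so $H_k(n)>\beta^{(m)}(n)$, where

$$m=|A|\Big(\frac{\ell}{\ell+C+1}\Big)^2n^2-O(n).$$

If $\ell$ is large enough in terms of $\delta$, then $m\ge(1-\delta)|A|n^2$ for all large $n$. $\square$

## 6 Discussion and Future Work

Theorems 3.2 and 5.3 determine the number of busy beaver iterations in $H_k(n)$ up to a factor $1+o(1)$. The same quantity governs both proofs. Each dimension of the parameter space permits at most one iteration, and almost every transition probability can be made to supply one.

Two observations are necessary. With only one, beliefs evolve linearly and deterministically under each action sequence. The usual span argument then shows that $\equiv_{1,n-1}$ equals $\equiv_1$ and is preserved by every action, so $H_k(n)<n$.

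The weak belief bisimulation of Castro *et al.* [2009] also compares next-observation probabilities. All our bounds survive if this comparison is added to the initial partition. It adds polynomial equations in Lemma 3.1, and it separates none of the beliefs identified in Lemmas 2.5 and 4.2.

The results concern exact equivalence after a fixed number of rounds. They do not show that bisimulation itself needs long trajectories, since it can also be reached by repeating one-step comparisons indefinitely. Our extremal examples also need enormous numerical precision. If an inequivalent rational instance is described by $x$ bits, a program can search for its first separating length, so that length is at most $\beta(x+O(1))$.

The second-order term in the number of iterations remains open. So does the task of finding natural classes of POMDPs with short horizons. Positive transition probabilities are not enough, since the models of Lemma 4.2 have them.
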